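# Low-rank Hessian Estimation at Many Points: Optimal Query Complexity and Global Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order Newton methods estimate the Hessian of the same loss at many points, and matrix recovery makes each rank-$r$ estimate cost $\mathcal O(nr)$ function evaluations. We ask how often this price must be paid. Suppose that the Hessian is Lipschitz and has rank at most $r$ throughout $\mathbb R^n$, with a range that may move. We prove that estimating it to accuracy $\epsilon$ at $T$ points of the unit ball takes $\Theta_r(n\min\{T,\epsilon^{-(r-1)}\})$ evaluations when $n\ge T\log(2T)$. We also recover the entire loss on the ball, to uniform error $\eta$, from $\mathcal O_r(n\eta^{-(r-1)/2}+\eta^{-\mathcal O(r^2)})$ evaluations. A nonconvex finite sum of such losses can therefore be minimized globally on the ball with a number of evaluations linear in $n$.

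## 1 Introduction

Consider the finite-sum problem
$$\min_x F(x):=\frac1N\sum_{\xi=1}^N f(x;\xi),\qquad x\in\mathbb R^n,\tag{1}$$
in which each loss is available only through its values. Liu, Peng, Wang and Yu (2024) assume that each loss has a Lipschitz Hessian of rank at most $r$ at every point. Their cubic Newton method recovers each sampled Hessian from $\mathcal O(nr)$ evaluations.

### 1.1 Low-rank Hessians with a Moving Range

The rank assumption covers several kinds of behavior.

**(E1) Ridge losses.** If $f(x)=g(Ux)$ with $U\in\mathbb R^{r\times n}$, all Hessians act on one $r$-dimensional subspace. Linear and logistic regression are of this form.

**(E2) Linear networks.** The function $f(a,B,w)=w^\top Ba$, with $B\in\mathbb R^{m\times m}$, is cubic and is linear in $B$. Its Hessian is Lipschitz and has rank at most $4m$, although $f$ depends on $m^2+2m$ variables.

**(E3) Gated models.** Let $f(t,y)=\sum_i\chi(t-t_i,\langle u_i,y\rangle)$, where $\chi$ is a bump function and the points $t_i\in\mathbb R^{r-1}$ are well separated. The rank is at most $r$, but there can be arbitrarily many unrelated directions $u_i$.

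### 1.2 Repeated Hessian Estimation

A method for (1) may return to the same loss many times. In (E1), it can learn the subspace once and then stop paying for the dimension $n$. In (E3), there is no fixed small subspace. Reusing estimates from nearby points does not help in the worst case either, since a ball contains exponentially many well-separated points.

### 1.3 The Key Question

> *The rank is assumed small at every point, but matrix recovery uses this at one point at a time. How many evaluations are needed to estimate the Hessian at many points, or to learn the whole loss?* **(Q)**

### 1.4 Our Approach

A rank bound on all of $\mathbb R^n$ ties distant points together. Through each point of maximal rank passes an affine subspace on which the gradient is constant. Distinct subspaces of this kind cannot meet, so their normal spaces must share a direction.

We draw two consequences. First, $f(x)$ is determined by $r(r+1)/2+1$ adaptively chosen linear measurements of $x$. Second, all Hessian ranges over the unit ball lie, up to error $\epsilon$, in one subspace of dimension $\mathcal O_r(\epsilon^{-(r-1)})$.

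Our estimator learns such a subspace as points arrive, and pays for $n$ only when a cheap test finds a new direction. For global recovery, the first consequence lets Gaussian samples find the remaining directions in a number of trials independent of $n$.

### 1.5 Prior Arts

A single rank-$r$ Hessian can be recovered from $\mathcal O(nr)$ rank-one measurements (Cai and Zhang, 2015; Kueng et al., 2017; Liu et al., 2024). Repeating this gives $\mathcal O(nrT)$, the best bound we know for $T$ arbitrary points under the present assumptions. Lazy Hessians (Doikov et al., 2023) and query reuse (Qiu et al., 2026) save work by sharing information among successive iterates.

For functions with a fixed low-dimensional subspace, there are recovery algorithms under nondegeneracy conditions (Fornasier et al., 2012; Tyagi and Cevher, 2014) and faster optimization methods (Cosson et al., 2022; Cartis et al., 2025). Active-subspace methods bound approximation errors by a spectrum whose decay is a property of the given function (Zahm et al., 2020). Here an approximate subspace, with its optimal dimension, is deduced from the pointwise rank. Bounds in terms of Hessian traces also weaken the dependence on $n$ (Yue et al., 2023; Peng et al., 2026). They concern convex minimization or stationary points, and do not give Hessian estimates or global nonconvex minima.

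Hartman and Nirenberg (1959) proved that the case $r=1$ consists of ridge functions plus affine functions. Our Lemma 2 is their classical leaf lemma. For higher rank, see Akivis and Goldberg (2000) on cylinder theorems and de Bondt (2016) on polynomials.

Three further ideas are adapted from elsewhere. The induction in Theorem 1 parallels the bound on decision-tree depth by certificate size (Blum and Impagliazzo, 1987). Testing against a subspace before making a full observation comes from adaptive matrix completion (Krishnamurthy and Singh, 2013). The determinant count in Lemma 6 follows the analysis of greedy reduced bases (DeVore et al., 2013).

### 1.6 Summary of Contributions

- We determine the high-dimensional query complexity of estimating $T$ Hessians, up to constants depending on $r$ (Theorem 3). Independent recovery is optimal until $T\asymp\epsilon^{-(r-1)}$. Beyond that point, the coefficient of $n$ stops growing.
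- We show that the same assumptions remove the curse of dimensionality from uniform recovery and global minimization, measured in evaluations (Theorem 4 and Corollary 1).
- We prove the two structure theorems behind these bounds (Theorems 1 and 2). They require neither constant rank nor a lower bound on the nonzero eigenvalues.

## 2 Notations and Conventions

We fix one loss $f\in C^2(\mathbb R^n)$ and write $H(x)=\nabla^2f(x)$.

**Assumption 1.** $\|H(x)-H(y)\|\le\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Assumption 2.** $\operatorname{rank}H(x)\le r$ for all $x\in\mathbb R^n$.

We take $r\ge2$, except in Theorem 1, and put $q=r(r+1)/2+1$. For a Lipschitz constant $L_2$ and a ball of radius $R$, rescaling replaces $\epsilon$ by $\epsilon/(L_2R)$ in Theorem 3 and $\eta$ by $\eta/(L_2R^3)$ in Theorem 4.

Norms are Euclidean or spectral unless marked otherwise. The closed ball of radius $\rho$ about the origin is $B_\rho$. The range and kernel of $H(x)$ are $V(x)$ and $K(x)$. The projections onto a subspace $W$ and its complement are $P_W$ and $P_W^\perp$. A *flat* is an affine subspace. The positive constants $c_r,C_r$, and those hidden in $\mathcal O_r$, depend only on $r$ and can change from line to line.

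An algorithm may evaluate $f$ exactly at any point of $\mathbb R^n$. All budgets are worst-case: an algorithm that would exceed its budget stops and fails. Finite-difference errors are included in the analysis.

## 3 The Algorithm Procedure and Main Results

### 3.1 Structure of Losses with Low-rank Hessians

**Definition 1.** A map $G$ on a Euclidean space has *depth at most $j$* if $G(x)$ can be determined from $j$ linear measurements $\langle a_1,x\rangle,\dots,\langle a_j,x\rangle$. Each $a_i$ may depend arbitrarily on the earlier answers.

In (E3), for example, one measures $t$ and then the one relevant $\langle u_i,y\rangle$.

**Theorem 1.** *Under Assumption 2, $f$ has depth at most $q$, and $x\mapsto(\nabla f(x),H(x))$ has depth at most $C_r$. Conversely, a $C^2$ function of depth at most $j$ has Hessian rank at most $2j$.*

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\epsilon\le R$. There is a subspace $W$ with $\dim W\le C_r(R/\epsilon)^{r-1}$ such that, for all $x\in B_R$,*
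$$\|P_W^\perp H(x)\|\le\epsilon,\qquad \|P_W^\perp(\nabla f(x)-\nabla f(0))\|\le\epsilon^2/2.\tag{2}$$
*For every $n\ge r$, there is a smooth nonnegative $f$ satisfying both assumptions for which the first inequality forces $\dim W\ge c_r\min\{n,(R/\epsilon)^{r-1}\}$.*

### 3.2 Hessian Estimation at Many Points

We first record the known single-point result in the form we need.

**Lemma 1.** *Let $g$ satisfy Assumptions 1 and 2 on $\mathbb R^d$. For any $x$ and $\tau>0$, $\mathcal O(dr)$ evaluations determine a symmetric matrix of rank at most $r$ within $\tau$ of $\nabla^2g(x)$.*

*Proof.* For unit vectors $u,v$, the quotient
$$\frac{g(x+\delta u+\delta v)-g(x+\delta u-\delta v)-g(x-\delta u+\delta v)+g(x-\delta u-\delta v)}{4\delta^2}$$
is the average of $u^\top\nabla^2g(x+au+bv)v$ over $|a|,|b|\le\delta$. It is therefore within $2\delta$ of $u^\top\nabla^2g(x)v$.

Cai and Zhang (2015) show that, with positive probability, $\mathcal O(dr)$ Gaussian measurements $u_i^\top Av_i$ determine all $d\times d$ matrices $A$ of rank at most $r$ simultaneously. Fix such a design and normalize its vectors. No nonzero matrix $D$ of rank at most $2r$ has all measurements zero. By compactness, $\max_i|u_i^\top Dv_i|\ge c\|D\|$ for all such $D$, where $c>0$ depends only on the design.

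Take $\delta=c\tau/4$, and return any symmetric matrix of rank at most $r$ that fits the quotients within $2\delta$. ∎

Likewise, a central difference measures a unit directional derivative within $\delta^2/6$.

Both estimators begin by spending $\mathcal O(nr)$ evaluations at the origin. This gives a quadratic polynomial $Q$, with Hessian $\widehat H_0$ of rank at most $r$, such that $\phi=f-Q$ satisfies $\phi(0)=0$, $\|\nabla\phi(0)\|\le1$ and $\|\nabla^2\phi(0)\|\le1$. Hence
$$\operatorname{rank}\nabla^2\phi(x)\le2r,\qquad\|\nabla^2\phi(x)\|\le1+\|x\|,\qquad\|\nabla\phi(x)\|\le(1+\|x\|)^2.\tag{3}$$

In the following routine, each $M_t$ is a Hessian of $\phi$, or a gradient of $\phi$ viewed as a one-column matrix. A measurement $u^\top M_tv$ costs $\mathcal O(1)$ evaluations at any prescribed accuracy.

**Algorithm 1: Subspace tracking.** The inputs are a tolerance $\epsilon$, a failure probability $\beta$ and a horizon $T$. Set $\tau=\epsilon/(800\sqrt r)$ and $W=\{0\}$. For $t=1,\dots,T$:

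1. Measure $u^\top P_W^\perp M_tv$ within $\tau$ for fresh independent standard Gaussian vectors $u,v$. Use $\Theta(\log(2T/\beta))$ blocks of 60 measurements. Let $\nu$ be the median of the blocks' root mean squares.
2. If $\nu\le\epsilon/4$, call the step *cheap* and keep $W$.
3. Otherwise call it *expensive*. Use $\mathcal O(nr)$ evaluations to find $\widehat M_t$ with $\|\widehat M_t-M_t\|\le\tau$. Choose a unit vector $e$ maximizing $\|P_W^\perp\widehat M_te\|$, and add $\widehat M_te$ to $W$.

**Algorithm 2: Hessian estimation at $x_1,\dots,x_T$.** Run Algorithm 1 with tolerance $\epsilon/4$ on $M_t=\nabla^2\phi(x_t)$.

1. At an expensive step, output $\widehat H_0+\widehat M_t$.
2. At a cheap step, estimate $P_WM_tP_W$ within $\epsilon/2$ by applying Lemma 1, with rank $2r$, to $\phi$ on $x_t+W$. Output this estimate plus $\widehat H_0$.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1]$ and $\beta\in(0,1)$, and put $k=\min\{T,\epsilon^{-(r-1)}\}$.*

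*(a) Let $x_1,\dots,x_T\in B_1$, where each point may depend on earlier outputs. With probability at least $1-\beta$, Algorithm 2 estimates every $H(x_t)$ within $\epsilon$. Its number of evaluations is*
$$\mathcal O_r\big((n+T)k+T\log(2T/\beta)\big).$$

*(b) Let $n\ge r+2$. There are $T$ points of $B_1$, known in advance, for which any randomized algorithm achieving this accuracy with probability $2/3$ on every admissible $f$ needs $c_rnk$ evaluations.*

*At constant failure probability, the complexity is thus $\Theta_r(nk)$ whenever $n\ge\max\{r+2,T\log(2T)\}$.*

**Remark 1.** For (1), keep one copy of Algorithm 2 per loss. While the iterates remain in the ball, the part of the total Hessian cost that depends on $n$ is $\mathcal O_r(Nn\epsilon^{-(r-1)})$, however many steps are taken.

### 3.3 Global Recovery

By decreasing $\eta$ if necessary, assume that it is below a small constant depending on $r$. Set
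$$\sigma^2=\frac1{\log(1/\eta)},\qquad\rho=8\sqrt q,\qquad p=\Big(\frac{\eta^3}{384q}\Big)^{4q},\qquad k=\lceil C_r\eta^{-(r-1)/2}\rceil,\qquad T=\Big\lceil\frac{20(k+1)}p\Big\rceil,$$
with $C_r$ sufficiently large.

**Algorithm 3: Recovery of the loss.**

1. Run Algorithm 1 with tolerance $\eta/4$ and failure probability $1/20$ on $M_t=\nabla\phi(\gamma_t)$, for independent $\gamma_1,\dots,\gamma_T\sim\mathcal N(0,\sigma^2I_n)$. Let $W$ be the final subspace.
2. Let $\mathcal G$ consist of the $C^1$ functions $g$ on $W$ of depth at most $2q$ with $g(0)=0$ and $\|\nabla g(x)\|\le(1+\|x\|)^2$. Choose a smallest $\eta/8$-net $\mathcal M\subset\mathcal G$ for the uniform norm on $W\cap B_\rho$.
3. Evaluate $\phi$ at $m=\lceil p^{-1}\log(20|\mathcal M|)\rceil$ independent $\mathcal N(0,\sigma^2I_W)$ points. Choose $g\in\mathcal M$ that fits all these values within $\eta/8$, or $g=0$ if none does.
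4. Output $\widehat f(x)=Q(x)+g(P_Wx)$.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 3 uses*
$$\mathcal O_r\big(n\eta^{-(r-1)/2}+\eta^{-15q}\big)\tag{4}$$
*evaluations and achieves $\sup_{B_1}|\widehat f-f|\le\eta$ with probability at least $3/4$. For $n\ge r+2$ and $\eta\le20^{-3}$, every algorithm with this guarantee needs $c_rn\eta^{-(r-1)/3}$ evaluations.*

**Corollary 1.** *Suppose that every loss in (1) satisfies Assumptions 1 and 2. With $\mathcal O(N\log(2N/\beta))$ times the budget (4), one can find, with probability at least $1-\beta$, a point $\hat x\in B_1$ such that $F(\hat x)\le\min_{B_1}F+3\eta$.*

*Proof.* For each loss, take the pointwise median of $\mathcal O(\log(2N/\beta))$ independent runs. With probability at least $1-\beta$, most runs succeed for every loss. The average of the medians is then within $\eta$ of $F$ on $B_1$. Minimize it within $\eta$. ∎

**Remark 2.** The Hessian of $F$ itself may have full rank. Also, Algorithm 3 queries far outside the ball on which it recovers $f$. Some such freedom is necessary: with queries confined to the ball, even ridge functions suffer from the curse of dimensionality (Fornasier et al., 2012; Mayer et al., 2015).

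## 4 Algorithm Analysis

### 4.1 Leaves and Depth

Let $\Omega_s$ be the interior of $\{x:\operatorname{rank}H(x)=s\}$. For $x\in\Omega_s$, put $\Lambda(x)=x+K(x)$. The *leaf* $E(x)$ is the connected component of $\Lambda(x)\cap\Omega_s$ containing $x$.

**Lemma 2 (Hartman and Nirenberg, 1959).** *Let $f\in C^2(\mathbb R^n)$ and $x\in\Omega_s$, with $s\ge1$. Then $\nabla f$ and $V$ are constant on the closure of $E(x)$. If $s$ is the largest rank attained on $\mathbb R^n$, then $E(x)=\Lambda(x)$.*

Appendix A contains a proof.

Three properties of depth follow from Definition 1. It does not increase under an affine substitution for $x$. It does not increase when a function is applied to the output. The depth of a tuple is at most the sum of the depths of its entries.

Orthonormalizing the measurements gives a recursive description. A nonconstant map has depth at most $j$ exactly when, for some unit vector $e$, its restriction to every hyperplane $\{\langle e,x\rangle=z\}$ has depth at most $j-1$. We call $e$ a *first direction*.

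**Lemma 3.** *A locally uniform limit $G$ of continuous maps $G_i$ of depth at most $j$ has depth at most $j$.*

*Proof.* We use induction on $j$, the case $j=0$ being clear. Pass to a subsequence whose first directions $e_i$ converge to $e$; for a constant map, any direction will do. For each $z$, the maps $x\mapsto G_i(ze_i+P_{e_i}^\perp x)$ have depth at most $j-1$. They converge locally uniformly to $G(ze+P_e^\perp x)$, so the induction hypothesis applies. ∎

In particular, a directional derivative of a $C^1$ function of depth $j$ has depth at most $2j$, since it is a limit of difference quotients.

*Proof of Theorem 1.* We use induction on $r$. For $r=0$, the function is affine and has depth at most one. For $r\ge1$, we may assume that rank $r$ is attained at some $x_0$.

We claim that $V(x)\cap V(x_0)\ne\{0\}$ at every point $x$ of rank $r$. Otherwise $K(x)+K(x_0)=\mathbb R^n$, so $\Lambda(x)$ and $\Lambda(x_0)$ meet. By Lemma 2, the range at a common point equals both $V(x)$ and $V(x_0)$, a contradiction.

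It follows that $P_{K(x_0)}H(x)$ has rank at most $r-1$ at points of rank $r$. The same is trivially true at all other points. Hence the restriction of $f$ to *every* translate of $K(x_0)$ has Hessian rank at most $r-1$. We identify the translate containing $x$ with $r$ measurements and continue inductively. The total is $r+(r-1)+\dots+1+1=q$.

These answers place $x$ in a known flat of codimension at most $q$ on which $f$ is constant. The gradient at $x$ is normal to this flat. Each of its at most $q$ coordinates is a directional derivative, of depth at most $2q$. Thus $\nabla f$ has depth at most $q_1=q+2q^2$.

The answers now place $x$ in a known flat of codimension at most $q_1$ on which $\nabla f$ is constant. The matrix $H(x)$ annihilates the directions of that flat. It is therefore determined by at most $q_1^2$ second derivatives, each of depth at most $4q$.

For the converse, every point lies in a flat of codimension at most $j$ on which the function is constant. The Hessian form vanishes on the directions of that flat, so its rank is at most $2j$. ∎

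Sets of bounded depth obey Gaussian estimates that do not involve the dimension.

**Lemma 4.** *Let $\gamma\sim\mathcal N(0,\sigma^2I)$, and let $A$ be a Borel set whose indicator has depth at most $j$.*

*(a) If $A\cap B_\rho=\emptyset$, then $\mathbb P(\gamma\in A)\le2^{j/2}\exp(-\rho^2/4\sigma^2)$.*

*(b) If $\sigma,h,\|x\|\le1$ and $A\supset x+B_{jh}$, then $\mathbb P(\gamma\in A)\ge\big(\tfrac h2\exp(-2/\sigma^2)\big)^j$.*

*Proof.* Both claims hold for a constant indicator. Otherwise, take a first direction $e$, condition on $z=\langle e,\gamma\rangle$, and apply induction to the Borel slice $A_z=\{y\in e^\perp:ze+y\in A\}$.

For (a), if $|z|\le\rho$, the slice misses the ball of radius $\sqrt{\rho^2-z^2}$. Its probability is at most $2^{(j-1)/2}\exp(-(\rho^2-z^2)/4\sigma^2)$. This bound is trivial for $|z|>\rho$. Now integrate, using $\mathbb E\exp(z^2/4\sigma^2)=\sqrt2$.

For (b), the event $|z-\langle e,x\rangle|\le h$ has probability at least $\frac h2\exp(-2/\sigma^2)$. On this event, $A_z$ contains the ball of radius $(j-1)h$ about $P_e^\perp x$. ∎

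### 4.2 The Common Subspace

*Proof of the upper bound in Theorem 2.* Subtract a linear function so that $\nabla f(0)=0$, and put $\kappa=R/\epsilon$. Replacing $f(x)$ by $h^{-3}f(hx)$ with $h=\epsilon/2$, we may assume that $\epsilon=2$ and $R=2\kappa$.

For a large constant $D=D(r)$, define
$$\rho_s=D^{s-1}(R+3),\qquad U_s=\{\|x\|<\rho_s\}\quad(1\le s\le r),\qquad U_{r+1}=\mathbb R^n.$$
Call $x\in\Omega_s\cap U_s$ *long* if $\Lambda(x)\cap U_{s+1}\subset E(x)$. By Lemma 2, every point of rank $r$ in $U_r$ is long. For a subspace $W$, define the closed set
$$Z_W=\{x:P_W^\perp H(x)=0\}\cup\{x:\|P_W^\perp\nabla f(x)\|\le2\}.$$

Start with $W=\{0\}$. While there is a long point $x\notin Z_W$, select one and add $V(x)$ and $\nabla f(x)$ to $W$. Each selection adds at most $r+1$ dimensions.

**Step 1: Separation.** For a selected point $x$, let
$$E^*(x)=\{y\in\Lambda(x):\nabla f(y)=\nabla f(x),\ V(y)\subset V(x)\}.$$
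This closed set contains $E(x)$. Suppose that $x'$ is selected after $x$, and that $y\in E^*(x)$ and $y'\in E^*(x')$ satisfy $\|y-y'\|\le2$. Assumption 1 gives
$$\|\nabla f(x')-\nabla f(x)-H(y)(y'-y)\|\le\tfrac12\|y'-y\|^2\le2.$$
Both $\nabla f(x)$ and $H(y)(y'-y)$ already lie in $W$ when $x'$ is selected. This contradicts $x'\notin Z_W$. Hence the closed unit neighborhoods of the sets $E^*(x)$ are pairwise disjoint.

**Step 2: Selections of rank $s<r$.** Let $\gamma\sim\mathcal N(0,\rho_s^2I_n)$, and let $x$ be a selected point of rank $s$. Write $x^0=P_{V(x)}x$ for the point of $\Lambda(x)$ nearest the origin.

By Theorem 1, the set $\{v\in K(x):x^0+v\notin E^*(x)\}$ has an indicator of depth at most $C_r$. Since $x$ is long, this set misses $B_{(D-1)\rho_s}$. For $D$ large enough, Lemma 4(a) gives
$$\mathbb P\big(x^0+P_{K(x)}\gamma\in E^*(x)\big)\ge\tfrac12.$$
Since $\|x^0\|<\rho_s$, the $s$-dimensional Gaussian density gives
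$$\mathbb P\big(\|P_{V(x)}\gamma-x^0\|\le1\big)\ge c_r\rho_s^{-s}.\tag{5}$$
The two events are independent, so the unit neighborhood of $E^*(x)$ has probability at least $c_r\rho_s^{-s}$. By Step 1, there are at most $C_r\rho_s^s\le C_r\kappa^{r-1}$ selections of rank $s$.

**Step 3: Selections of rank $r$.** The same count would give $\kappa^r$. We save one power by enlarging the flats without changing their distances.

Let $x_1,\dots,x_m$ be selections of rank $r$, in order, and write $V_i=V(x_i)$. Each $V_i$ is not contained in the sum of its predecessors, so $m\le\dim\sum_iV_i$. Choose an inclusion-minimal index set $J$ with $\sum_{i\in J}V_i=\sum_{i\le m}V_i$. Then $m\le r|J|$.

For $i\in J$, put
$$V_i'=V_i\cap\sum_{j\in J\setminus\{i\}}V_j.$$
Minimality gives $\dim V_i'\le r-1$. Moreover, $V_i'\cap V_j'=V_i\cap V_j$ for distinct $i,j\in J$. Therefore
$$\operatorname{dist}\big(x_i+(V_i')^\perp,\ x_j+(V_j')^\perp\big)=\|P_{V_i\cap V_j}(x_i-x_j)\|=\operatorname{dist}(\Lambda(x_i),\Lambda(x_j))>2.$$
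The last inequality is Step 1, since $E^*(x_i)=\Lambda(x_i)$.

The enlarged flats meet $U_r$ and have codimension at most $r-1$. As in (5), their disjoint unit neighborhoods each have $\mathcal N(0,\rho_r^2I_n)$-probability at least $c_r\rho_r^{-(r-1)}$. Thus $m\le C_r\kappa^{r-1}$.

The selection process therefore stops with $\dim W\le C_r\kappa^{r-1}$, and every long point then lies in $Z_W$.

**Step 4: The remaining points.** We show by downward induction on $s$ that every point of $U_s$ with rank at least $s$ lies in $Z_W$. For $s=r$, all these points are long.

Let $s<r$. Rank is lower semicontinuous, so it is locally constant near any point that maximizes it over an open set. Each point of rank at least $s$ is therefore a limit of points of $\bigcup_{s'\ge s}\Omega_{s'}$. Since $Z_W$ is closed, the induction hypothesis leaves only the points $x\in\Omega_s\cap U_s$ that are not long.

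For such an $x$, the convex set $\Lambda(x)\cap U_{s+1}$ meets the relatively open set $E(x)$ and is not contained in it. It thus contains a point $y\in\overline{E(x)}\setminus E(x)$. Lemma 2 gives
$$V(y)=V(x),\qquad\nabla f(y)=\nabla f(x).\tag{6}$$
The point $y$ has rank $s$ but is not in $\Omega_s$, since otherwise it would belong to $E(x)$. Hence it is a limit of points of $U_{s+1}$ with rank at least $s+1$. By induction, $y\in Z_W$, and (6) gives $x\in Z_W$.

Points of rank zero also lie in $Z_W$. We conclude that $U_1\subset Z_W$.

**Step 5: The two estimates.** Put $G=P_W^\perp\nabla f$. We have $G(0)=0$, and the derivative of $G$ vanishes at every point of $U_1$ where $\|G\|>2$. Following a segment from the origin shows that $\|G\|\le2$ throughout $U_1$.

For $x\in B_R$ and a unit vector $e$, Taylor's theorem now gives
$$4\|P_W^\perp H(x)e\|\le\|G(x+2e)-G(x-2e)\|+4\le8.$$
Undoing the scaling proves (2). ∎

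### 4.3 Complexity Analysis for Algorithm 2

**Lemma 5.** *For every $\rho\ge1$ and integer $i\ge1$, there is a subspace $W_i$ of dimension at most $i/2$ such that, on $B_\rho$,*
$$\|P_{W_i}^\perp\nabla^2\phi\|\le C_r\rho\,i^{-1/(r-1)},\qquad\|P_{W_i}^\perp\nabla\phi\|\le C_r\rho^2i^{-2/(r-1)}.$$

*Proof.* For $i$ below a constant depending on $r$, take $W_i=\{0\}$ and use (3). Otherwise apply Theorem 2 to $f$ with $R=\rho$ and $R/\epsilon=c_ri^{1/(r-1)}$. Add $\nabla\phi(0)$ and the range of $\widehat H_0$, at a cost of at most $r+1$ dimensions. The claims follow from $\nabla^2\phi=H-\widehat H_0$ and
$$\nabla\phi(x)=\nabla f(x)-\nabla f(0)+\nabla\phi(0)-\widehat H_0x.\qquad∎$$

**Lemma 6.** *With probability at least $1-\beta$, Algorithm 1 has both of the following properties.*

*(a) Every cheap step satisfies $\|P_W^\perp M_t\|\le\epsilon$.*

*(b) Suppose that $0<\alpha\le2$ and that, for each $i\ge1$, some subspace $W_i$ of dimension at most $i/2$ satisfies $\max_t\|P_{W_i}^\perp M_t\|\le Ai^{-\alpha}$. Then there are at most $(A/\tau)^{1/\alpha}$ expensive steps.*

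*Proof.* Condition on the past and put $a=\|P_W^\perp M_t\|_F$. An exact test measurement $X$ has $\mathbb EX^2=a^2$ and $\mathbb EX^4\le9a^4$. By Chebyshev's inequality, a block's root mean square lies in $[a/2,2a]$ with probability at least $3/4$. Taking medians and a union bound shows that, with probability at least $1-\beta$, every step satisfies
$$a/2-\tau\le\nu\le2a+\tau.$$
Part (a) follows.

At an expensive step, the bound $\operatorname{rank}M_t\le2r$ gives
$$\|P_W^\perp\widehat M_t\|\ge\frac{\epsilon/4-\tau}{2\sqrt{2r}}-\tau\ge40\tau.$$
Let the added vectors be the $\ell\ge1$ columns of a matrix $Y$, with singular values $s_1\ge\dots\ge s_\ell$. Each column is at distance at least $40\tau$ from the span of the earlier ones. Hence $\prod_is_i\ge(40\tau)^\ell$.

Every column is within $Ai^{-\alpha}+\tau$ of $W_i$. By the Eckart–Young theorem, for $i\le\ell$,
$$\frac i2s_i^2\le\sum_{j>\dim W_i}s_j^2\le\ell(Ai^{-\alpha}+\tau)^2.$$
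Thus $s_i\le\sqrt2(\ell/i)^{\alpha+1/2}(A\ell^{-\alpha}+\tau)$. Taking geometric means and using $\ell^\ell/\ell!\le\exp(\ell)$ gives
$$40\tau\le\sqrt2\exp(5/2)(A\ell^{-\alpha}+\tau)\le20(A\ell^{-\alpha}+\tau).$$
This proves (b). ∎

*Proof of Theorem 3(a).* Apply Lemmas 5 and 6 with $\rho=1$ and $\alpha=1/(r-1)$. There are $\mathcal O_r(k)$ expensive steps, so $\dim W=\mathcal O_r(k)$ throughout. An expensive step is accurate by construction. At a cheap step, symmetry gives
$$\|M_t-P_WM_tP_W\|\le2\|P_W^\perp M_t\|\le\epsilon/2,$$
so its output is accurate as well.

The initial estimate and the expensive steps cost $\mathcal O_r(nk)$ evaluations. The cheap estimates cost $\mathcal O_r(Tk)$, and the tests cost $\mathcal O(T\log(2T/\beta))$. ∎

### 4.4 Complexity Analysis for Algorithm 3

We need a bound on the size of the net.

**Lemma 7.** *Consider the functions on $\mathbb R^d$, $d\ge1$, that have depth at most $j$ and are bounded by one and 1-Lipschitz on $B_{j+1}$. For $\theta\in(0,1]$, they can be approximated uniformly on $B_1$, within $(2j+1)\theta$, by at most $\exp(d(3/\theta)^{j+1})$ functions.*

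*Proof.* Put $a=3/\theta$ and $Z=\theta\mathbb Z\cap[-1,1]$, so $|Z|\le a$. For $j=0$, use the constants in $Z$.

For $j\ge1$, let $e$ be a first direction of $g$. Record a unit vector $\tilde e$ within $\theta$ of $e$, from a net of size at most $a^d$. For each $z\in Z$, the function $g_z(x)=g(ze+P_e^\perp x)$ satisfies the hypotheses with $j-1$. Record its approximant.

Given $x\in B_1$, use the approximant for the $z\in Z$ nearest to $\langle\tilde e,x\rangle$. Since $|z-\langle e,x\rangle|\le2\theta$, the error increases by at most $2\theta$.

The logarithms $\ell_j$ of the counts satisfy $\ell_0\le\log a$ and $\ell_j\le d\log a+a\ell_{j-1}$. Therefore $\ell_j\le\frac32da^j\log a\le da^{j+1}$. ∎

*Proof of the upper bound in Theorem 4.* By Theorem 1 applied to $f$ and $Q$, the function $\phi$ has depth at most $2q$, and $\nabla\phi$ has depth at most $C_r$. With the chosen parameters, Lemma 4 gives two facts for Borel sets, in $\mathbb R^n$ or in any subspace:

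- **(G1)** A set that misses $B_\rho$ and has an indicator of depth at most $C_r$ has Gaussian probability at most $C_r\eta^{16q}$.
- **(G2)** A set that contains $x+B_{\eta/48}$ for some $x\in B_1$ and has an indicator of depth at most $4q$ has Gaussian probability at least $p$.

**Step 1: There are few expensive steps.** Apply (G1) to $\{x:\nabla\phi(x)\notin\nabla\phi(B_\rho)\}$. Since $T=\mathcal O_r(\eta^{-13q})$ and $\eta$ is small, all sampled gradients belong to $\nabla\phi(B_\rho)$ except with probability $1/20$.

On this event and the event of Lemma 6, apply Lemmas 5 and 6 with $\alpha=2/(r-1)$. They bound the number of expensive steps by $k$.

**Step 2: The subspace works on the whole ball.** Call $W$ *bad* if $\|P_W^\perp\nabla\phi(x)\|>\eta/2$ for some $x\in B_1$. Call step $t$ a *hit* if $\|P_W^\perp\nabla\phi(\gamma_t)\|>\eta/4$ for the subspace at the start of that step.

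Suppose that $W$ is bad. Then $\partial_u\phi(x)>\eta/2$ for some $x\in B_1$ and unit vector $u\perp W$. By (3), $\partial_u\phi>\eta/4$ on $x+B_{\eta/48}$. This derivative has depth at most $4q$. By (G2), the next step is a hit with conditional probability at least $p$.

Let $I_t$ indicate that, at the start of step $t$, the subspace is bad and at most $k$ hits have occurred. At most $k+1$ steps with $I_t=1$ can be hits. Hence $p\,\mathbb E\sum_tI_t\le k+1$, and all $T$ indicators equal one with probability at most $1/20$.

On the events of Step 1, every hit is expensive, so there are at most $k$ hits. If the final subspace is bad, then all earlier ones are bad too, and every $I_t$ equals one. Thus, except with total probability $3/20$, the final $W$ is not bad and has dimension at most $k$. Integrating from $P_Wx$ to $x$ gives
$$|\phi(x)-\phi(P_Wx)|\le\eta/2\qquad(x\in B_1).\tag{7}$$

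**Step 3: Recovery on $W$.** If $W=\{0\}$, there is nothing to recover. Otherwise, rescale the arguments and values of $\mathcal G$ by constants depending on $r$, and apply Lemma 7. Moving the approximants into $\mathcal G$ at most doubles their error, so
$$\log|\mathcal M|\le C_rk\eta^{-(2q+1)},\qquad m=\mathcal O_r(\eta^{-15q}).$$

By (3), $\phi|_W\in\mathcal G$. Let $g^*\in\mathcal M$ be within $\eta/8$ of it on $W\cap B_\rho$. By (G1), the probability that $g^*$ fails the fitting test is at most $C_rm\eta^{16q}\le1/20$.

Now let $g\in\mathcal M$ satisfy $|g(x)-\phi(x)|>\eta/2$ at some $x\in W\cap B_1$. The difference has depth at most $4q$ and is 18-Lipschitz on $W\cap B_2$. Its absolute value therefore exceeds $\eta/8$ within distance $\eta/48$ of $x$. By (G2), $g$ passes the test with probability at most $\exp(-pm)$. A union bound rejects all such $g$ except with probability $1/20$.

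With total probability at least $3/4$, the chosen $g$ is within $\eta/2$ of $\phi$ on $W\cap B_1$ and (7) holds. This proves the error bound. The number of evaluations is $\mathcal O_r(nk+T\log T+m)$, which is at most (4). ∎

## 5 Lower Bounds

One family of gated models gives all three lower bounds. Fix a smooth nonnegative function $\chi$ on $\mathbb R^r$, supported in the open unit ball, with 1-Lipschitz Hessian and $\nabla^2\chi(0)=c_0I$ for some $c_0>0$. Put
$$h=4\epsilon/c_0,\qquad m_*=\lceil(2h)^{-(r-1)}\rceil,\qquad n'=n-r+1.$$
By a volume argument, the unit ball of $\mathbb R^{r-1}$ contains $m_*$ points $t_i$ at mutual distances at least $2h$. For $m\le m_*$ and unit vectors $u_i\in\mathbb R^{n'}$, define
$$f(t,y)=h^3\sum_{i=1}^m\chi\Big(\frac{t-t_i}h,\frac{\langle u_i,y\rangle}h\Big).\tag{8}$$
The summands are supported in the disjoint regions $\|t-t_i\|<h$, so Assumptions 1 and 2 hold. At $(t_i,0)$, the Hessian is block diagonal, with $yy$-block $4\epsilon u_iu_i^\top$.

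*Proof of the lower bound in Theorem 2.* Rescale to $R=1$. Take $m=\min\{m_*,n'\}$ and orthonormal $u_i$. The first inequality in (2) gives $\|P_W^\perp(0,u_i)\|\le1/4$. Therefore
$$\dim W\ge\sum_i\|P_W(0,u_i)\|^2\ge15m/16.\qquad∎$$

*Proof of Theorem 3(b).* Take $m=\min\{m_*,T\}$ and request the Hessians at the points $(t_i,0)$, with repetitions if needed. Choose the $u_i$ independently and uniformly on the sphere. Suppose that the algorithm uses at most $mn'/200$ evaluations.

For some $i$, the expected number of queries in region $i$ is at most $n'/200$. With probability at least $9/10$, there are at most $\ell=\lfloor n'/20\rfloor$ such queries. Stop the algorithm if it asks for more. This reduces its success probability by at most $1/10$.

Condition on its random seed and on all $u_j$ with $j\ne i$. A query outside region $i$ reveals nothing about $u_i$, and a query inside reveals at most one linear measurement of it. Give these measurements to the algorithm, orthonormalize them, and pad their number to $\ell$.

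Let $w$ be the projection of $u_i$ onto the measured directions. By rotational invariance, applied after each measurement, $\mathbb E\|w\|^2=\ell/n'\le1/20$. Also, conditionally on the answers, $u_i-w$ is uniform on a sphere in the orthogonal complement. Except with probability $1/10$, we have $\|w\|^2\le1/2$.

The complement has dimension at least three. Choose a uniformly random orthonormal triple $\omega_1,\omega_2,\omega_3$ in it, and put $v_a=w+\sqrt{1-\|w\|^2}\,\omega_a$. Each $v_a$ has the conditional law of $u_i$. For $a\ne b$,
$$\|4\epsilon v_av_a^\top-4\epsilon v_bv_b^\top\|=4\epsilon\sqrt{1-\|w\|^4}>2\epsilon.$$
A fixed output is accurate for at most one of the three vectors. The original success probability is thus at most $1/10+1/10+1/3<2/3$. Since $mn'\ge c_rnk$, the claim follows. ∎

*Proof of the lower bound in Theorem 4.* Suppose that $|\widehat f-f|\le\eta$ on $B_1$, and put $\delta=\eta^{1/3}$. For $x\in B_{1/2}$ and any unit vector $e$, the central second difference of $\widehat f$ with step $\delta$ estimates $e^\top H(x)e$ within $4\eta/\delta^2+\delta/3\le5\delta$.

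Any symmetric matrix consistent with all these estimates is within $10\delta$ of $H(x)$, and finding one needs no further evaluations. Apply Theorem 3(b), rescaled to $B_{1/2}$, with $T$ sufficiently large. ∎

## 6 Conclusion

Under the assumptions of Liu et al. (2024), the $\mathcal O(nr)$ cost of Hessian recovery needs to be paid only $\mathcal O_r(\epsilon^{-(r-1)})$ times per loss on the unit ball, and this order is optimal. The same assumptions allow uniform recovery and global minimization on the ball with a number of evaluations linear in $n$.

The results concern exact function values, and we report no experiments. The constants grow quickly with $r$, and the last stage of Algorithm 3 is an exhaustive search. Theorem 4 is optimal in $n$, but the exponent of $1/\eta$ in the coefficient of $n$ is only located between $(r-1)/3$ and $(r-1)/2$. Closing this gap and making global recovery computationally efficient remain open.

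## Appendix A: Proof of Lemma 2

Use coordinates $(z,y)\in V\times K$ centered at $x$, where $V=V(x)$ and $K=K(x)$. The block $f_{zz}$ is invertible near the origin. By the implicit function theorem, the equation $f_z(z,y)=p$ has a $C^1$ solution $z(p,y)$ on a product of balls about $(p_0,0)$, where $p_0=f_z(0,0)$.

Set $\psi(p,y)=\langle p,z(p,y)\rangle-f(z(p,y),y)$. Then $\psi_p=z$ and $\psi_y=-f_y$, so $\psi$ is $C^2$. Since the rank is exactly $s$ nearby, the Schur complement vanishes:
$$\psi_{yy}=-(f_{yy}-f_{yz}f_{zz}^{-1}f_{zy})=0.$$
Thus $\psi$ is affine in $y$. For fixed $p$, it follows that $z=\psi_p$ and $f_{zz}^{-1}=\psi_{pp}$ are affine in $y$, while $f_y=-\psi_y$ is constant.

Because $f_{zy}(0,0)=0$, we have $z_y(p_0,0)=0$, and hence $z(p_0,y)=0$. Therefore $\nabla f$ is constant near $x$ along $\Lambda(x)$. Differentiating shows that $H$ annihilates $K$ there, so its range is $V$. The inverse of $H|_V$ is affine there as well.

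The set of $w\in E(x)$ with $H(w)K=0$ is closed in $E(x)$. It is also open, by the local argument applied at $w$. Hence it equals $E(x)$. By connectedness, $\nabla f$ is constant on $E(x)$, and $(H(w)|_V)^{-1}$ agrees on $E(x)$ with a single affine map $A(w)$.

The identities
$$\nabla f(w)=\nabla f(x),\qquad H(w)K=0,\qquad H(w)A(w)=I_V$$
extend by continuity to $\overline{E(x)}$. The last two imply that $V(w)=V$.

If $s$ is the largest rank, then $\Omega_s$ is the whole set of points of rank $s$. It thus contains $\overline{E(x)}$. The leaf is then both open and closed in $\Lambda(x)$, so $E(x)=\Lambda(x)$. ∎
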